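# A Direct Proof of a Corrected Existence and Compactness Theorem for Link-Node Dynamic User Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Ban, Liu and Ferris formulated discrete-time dynamic user equilibrium as a link-node complementarity problem and stated that its solution set is nonempty and compact under four assumptions. We show that these assumptions do not suffice for general travel time functions: a three-node instance satisfies all four and has no solution. We then prove the conclusion when any one of the following also holds:

- travel times are nondecreasing functions of link volume, loaded as in their paper, with free-flow times longer than one time step;
- all travel times are at least two time steps;
- the network is acyclic;
- arrival rates at the nodes are uniformly bounded, which the original proof takes for granted.

As in the original model, links obey first-in-first-out, and we take every destination to be reachable from every node. The proof applies Brouwer's theorem to one explicit map and uses no variational inequality or multipliers.

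## 1. Introduction

Dynamic user equilibrium (DUE) describes time-varying traffic in which no traveler can arrive sooner by changing route. Friesz et al. (*1*) cast it as a variational inequality (VI), and Wie et al. (*2*) studied a discrete-time version as a nonlinear complementarity problem (NCP). Ban, Liu and Ferris (*3*) combined a link-node NCP with the flow propagation scheme of Astarita (*4*). Their main result, Theorem 2 of (*3*), asserts that this NCP has a nonempty and compact solution set. All our references are to the 2006 manuscript, not to the later journal version.

The argument in (*3*) restricts the NCP to a box, solves the resulting VI, attaches multipliers to the upper bounds, and eliminates each family of multipliers by contradiction. Truncation arguments of this kind go back to Aashtiani and Magnanti (*5*) for static equilibria, and Feng et al. (*6*) recently used one for transit assignment. Liu et al. (*7*) instead apply Kakutani's theorem to routing policies, in a model whose transitions conserve mass and advance one stage at a time. The propagation scheme of (*3*) need not have either property.

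The sides of the box in (*3*), given by its equations (26b) and (26c), are maxima over the whole nonnegative orthant, and they can be infinite. For (26b) the gap cannot be closed, because the interpolation can amplify flow around a cycle within a single interval. **The theorem is therefore false in its stated generality, and we prove it with one added hypothesis.** This hypothesis holds whenever (26b) is finite, so no instance covered by the original argument is lost. It also holds for the volume-based travel times of (*3*), provided they are nondecreasing and exceed one time step.

Our proof replaces the VI and its multipliers by a two-line map whose fixed points satisfy the equilibrium conditions directly. The ingredients are classical:

- the travel time update is that of Bellman (*8*);
- the flow update modifies the projection map of an NCP (*9*), in the spirit of the map of Nash (*10*);
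- truncating beyond an a priori bound is the device of Schaefer (*11*);
- deriving flow conservation from positive travel times follows (*3*, *5*).

Section 2 states the model and Section 3 proves the theorem. Section 4 gives the counterexamples, and Section 5 records what remains open.

## 2. Discrete time DUE model

### 2.1 Flow Propagation

Let $G(N,A)$ be a finite directed graph with destination set $S$. Link $a$ has tail $l_a$ and head $h_a$. The links leaving and entering node $i$ form the sets $A(i)$ and $B(i)$. We read "connected" in (*3*) to mean that every node has a directed path to every destination. Some such reading is necessary: with zero demand, the variable $\pi$ below is unbounded at a dead end.

There are $K$ intervals of length $\Delta$. For a destination $s$ and an interval $k$:

- $u_{as}^k$ is the inflow rate of link $a$, and $u_a^k=\sum_s u_{as}^k$;
- $d_{is}^k$ is the demand rate at node $i\ne s$;
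- $\pi_{is}^k$ is the travel time variable of node $i$, with $\pi_{ss}^k=0$ for all $k$.

The link travel times $\tau_a^k(u)$, $k=1,\dots,K+1$, are given functions of $u\ge0$. Put

$$e_a^k=(k-1)\Delta+\tau_a^k,\qquad \lambda_a^{1,k}=\frac{\Delta}{e_a^{k+1}-e_a^k}. \tag{1}$$

As in (*3*), first-in-first-out (FIFO) is assumed throughout, so $e_a^k$ is strictly increasing in $k$.

The exit rate $v_{as}^k(u)$ is zero if $k\Delta<e_a^1$. Otherwise there is a unique $j$ with $e_a^j\le k\Delta<e_a^{j+1}$, and

$$v_{as}^k=\lambda^2\,\lambda_a^{1,j}u_{as}^j+(1-\lambda^2)\,\lambda_a^{1,j+1}u_{as}^{j+1},\qquad \lambda^2=\frac{e_a^{j+1}-k\Delta}{e_a^{j+1}-e_a^j}\in(0,1]. \tag{2}$$

The cost of reaching $s$ through link $a$ is

$$c_{as}^k(u,\pi)=\tau_a^k+\lambda^3\pi_{h_as}^{l}+(1-\lambda^3)\pi_{h_as}^{l+1},\qquad l=\lfloor e_a^k/\Delta\rfloor,\quad \lambda^3=l+1-e_a^k/\Delta\in(0,1]. \tag{3}$$

Values outside the horizon are not specified in (*3*). We take inflows there to be zero. For $i\ne s$, each $\pi_{is}^l$ with $l\notin\{1,\dots,K\}$ may be either a prescribed constant in a fixed interval $[0,P]$, or a copy of the value at the nearest interval of the horizon.

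### 2.2 NCP Formulation

For $i\ne s$, define the departure and arrival rates

$$f_{is}^k(u)=\sum_{a\in A(i)}u_{as}^k,\qquad q_{is}^k(u)=d_{is}^k+\sum_{a\in B(i)}v_{as}^k(u).$$

The problem *NCPDUE*, equation (22) of (*3*), is to find $(u,\pi)$ such that

$$0\le u_{as}^k\ \perp\ c_{as}^k(u,\pi)-\pi_{l_as}^k\ge0\qquad\text{for all }a,s,k, \tag{4a}$$

$$0\le \pi_{is}^k\ \perp\ f_{is}^k(u)-q_{is}^k(u)\ge0\qquad\text{for all }i\ne s,\ k. \tag{4b}$$

Travel times will be positive. For a link leaving $s$, condition (4a) then says exactly that $u_{as}^k=0$, so we fix these variables at zero and omit them.

## 3. Solution existence and compactness

### 3.1 Assumptions and Preliminary Results

The assumptions of Theorem 2 in (*3*) are as follows, for all $u\ge0$ and $\pi\ge0$.

- **(a)** The travel times $\tau_a^k(u)$ are positive and finite.
- **(b)** The demands are nonnegative and finite.
- **(c)** There is a constant $\Lambda$ with $\lambda_a^{1,k}(u)\le\Lambda$.
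- **(d)** The functions in (4) are continuous. Equivalently, $c$ and $q$ are continuous.

Our added hypothesis **(e)** is that at least one of the following holds.

- **(e1)** $\tau_a^k=g_a(x_a^k)$, where each $g_a$ is nondecreasing with $g_a(0)>\Delta$, and the link volumes $x_a^k(u)$ satisfy $\Delta u_a^{k-1}\le x_a^k\le\Delta\sum_{j<k}u_a^j$.
- **(e2)** $\tau_a^k(u)\ge2\Delta$ for all $a$, $k$ and $u\ge0$.
- **(e3)** The network has no directed cycle.
- **(e4)** The function $q$ is bounded on $u\ge0$.

Condition (e4) says precisely that the maximum in (26b) of (*3*) is finite. The volume inequalities in (e1) hold for the loading procedure of (*3*), Algorithm DL. That procedure starts from an empty link and releases the inflow of interval $j$ between times $e_a^j$ and $e_a^{j+1}$, and $e_a^j>j\Delta$ when $g_a(0)>\Delta$.

The only result we quote is Brouwer's theorem (see *9*).

**Lemma 1** A continuous map of a nonempty compact convex subset of $\mathbb R^n$ into itself has a fixed point.

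The next lemma supplies the bound on inflows that (*3*) takes for granted.

**Lemma 2** Under (a)–(c) and (e), the set $W=\{u\ge0: f(u)\le q(u)\}$ is bounded.

**Proof.** Under (e4) this is immediate.

Under (e3), use $v_{as}^k\le\Lambda\max_j u_{as}^j$, which follows from (2). If the inflows of the links entering a node are bounded on $W$, then so are those of the links leaving it. Induct along a topological order.

Now assume (e1) or (e2). Put $v_a^k=\sum_s v_{as}^k$ and $y_a^k=\sum_{j<k}u_a^j$. We claim that

$$v_a^k\le\rho\,u_a^k+\Lambda y_a^k, \tag{5}$$

where $\rho=\max_a\Delta/g_a(0)<1$ under (e1), and $\rho=0$ under (e2).

Formula (2) also holds for the totals over $s$. Since all travel times exceed $\Delta$, its index $j$ is at most $k-1$. Hence $v_a^k\le\Lambda y_a^k$ unless

$$j=k-1,\qquad t:=k\Delta-e_a^{k-1}>0,\qquad u_a^k>y_a^k.$$

As $t=2\Delta-\tau_a^{k-1}$, this case cannot occur under (e2). Under (e1) it gives $x_a^{k+1}\ge\Delta u_a^k>\Delta y_a^k\ge x_a^k$, so $\tau_a^{k+1}\ge\tau_a^k$ and $\lambda_a^{1,k}\le1$. Since $t<\Delta$, we also have

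$$1-\lambda^2=\frac{t}{t+\tau_a^k-\Delta}\le\frac{\Delta}{\tau_a^k}\le\rho .$$

Thus (5) follows from (2).

For $u\in W$, let $z^k=\sum_a u_a^k$. Summing $f\le q$ over nodes and destinations and using (5) gives

$$(1-\rho)z^k\le\sum_{s}\sum_{i\ne s}d_{is}^k+\Lambda\sum_{j<k}z^j .$$

Induction on $k$ bounds every $z^k$. □

### 3.2 Existence and Compactness Theorem

**Theorem 1** Let the network be connected and satisfy FIFO, as in Section 2. Under (a)–(e), the solution set of *NCPDUE* is nonempty and compact.

**Proof.** By Lemma 2, choose $R>0$ larger than every component of $f(u)$ for $u\in W$. Since $\tau_a^k(u)\le c_{as}^k(u,0)$ and $c$ is continuous, some $T\ge P$ bounds the travel times in (4a) on the cube $0\le u\le R$. Let $\delta_{is}$ be the least number of links on a path from $i$ to $s$, and define the box

$$E=\{(u,\pi):\ 0\le u_{as}^k\le R,\ \ 0\le\pi_{is}^k\le T\delta_{is}\}.$$

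Applying (3) to the first link of such a path shows that, for $0\le u\le R$ and $i\neq s$,

$$\min_{a\in A(i)}c_{as}^k\le T\delta_{is}\quad\text{provided }\pi_{hs}^l\le T\delta_{hs}\text{ for all }l\text{ and all nodes }h\text{ with }\delta_{hs}<\delta_{is}. \tag{6}$$

From now on we work at one triple $(i,s,k)$ with $i\ne s$, suppress these indices, and let $a$ range over $A(i)$.

*Existence.* Put $m=\min_a c_a$ and $r=\min\{q,R\}-f$. At every triple simultaneously, apply the map

$$\pi\mapsto m,\qquad u_a\mapsto\max\{0,\ u_a+r-(c_a-m)\}. \tag{7}$$

This map is continuous. It sends $E$ into itself, because $0<m\le T\delta_{is}$ by (6), and $u_a+r\le R$ since $u_a\le f$. By Lemma 1 it has a fixed point. There $\pi=m$, and

$$c_a-\pi\ge r\ \text{ for every }a,\quad\text{with equality if }u_a>0. \tag{8}$$

A cheapest link in (8) gives $r\le0$. If $r<0$, every inequality in (8) is strict, so $f=0$ and $r=\min\{q,R\}\ge0$, a contradiction. Thus $r=0$ at every triple, and (8) is (4a).

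Moreover $f=\min\{q,R\}\le q$ at every triple, so $u\in W$ and $f<R$. Hence $f=q$, which gives (4b).

*Compactness.* Take any solution. If $f>0$ at a triple, some $u_a$ is positive, so $\pi=c_a>0$ by (4a) and $f=q$ by (4b). If $f=0$, then $f\le q$ trivially. Hence $u\in W$, and $u\le R$.

Since (4a) gives $\pi\le\min_a c_a$, induction on $\delta_{is}$ using (6) yields $\pi_{is}^k\le T\delta_{is}$. The solution set therefore lies in $E$, and it is closed by (d). □

Assumptions (c) and (e) enter only through Lemma 2, so the same proof applies whenever $W$ is bounded.

## 4. Counterexamples

Both examples have $\Delta=1$, nodes 1 and 2, and destination 3. The *inner* links are $1\to2$ and $2\to1$, and the *outer* links are $1\to3$ and $2\to3$. The only nonzero demand is $d_{13}^2=1$. Travel times depend on $k$ but not on $u$, so the functions in (4) are affine and (a)–(d) hold once FIFO is checked.

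We will show that any solution has two properties in interval 2: the outer links carry no inflow, and each inner link satisfies $v^2\ge u^2$. Then (4b) at nodes 1 and 2 gives

$$u_{1\to2}^2\ \ge\ 1+u_{2\to1}^2\ \ge\ 1+u_{1\to2}^2, \tag{9}$$

so no solution exists.

### 4.1 Assumptions (a)–(d) Do Not Suffice

Let $K=3$. For $k=1,\dots,4$, give the inner links the travel times $(\tfrac34,\tfrac34,\tfrac14,\tfrac14)$ and the outer links $(1,5,5,5)$. FIFO holds and $\lambda^1\le2$.

On the outer links, (4a) gives $\pi_{i3}^1\le1$ and $\pi_{i3}^2\le5$ for $i=1,2$. An inner link has $e^2=\tfrac74$, so

$$\pi_{i3}^2\le\tfrac34+\tfrac14\cdot1+\tfrac34\cdot5=\tfrac{19}4<5 .$$

The outer links are therefore unused in interval 2.

An inner link also has $e^2\le2<e^3=\tfrac94$. Formula (2) applies with $j=2$, $\lambda^2=\tfrac12$ and $\lambda^{1,2}=2$, and gives $v^2\ge u^2$. Hence (9) follows. No value outside the horizon was used, so the example does not depend on the boundary convention.

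### 4.2 The Constant in (e2) Cannot Be Lowered

Set $\pi=0$ after the horizon, and take $K=2$ and $0<\varepsilon\le\tfrac23$. Give the outer links travel time 5 throughout, and give the inner links

$$(\tau^1,\tau^2,\tau^3)=(2-\varepsilon,\ 3-\tfrac32\varepsilon,\ 2-\varepsilon).$$

All travel times are at least $2-\varepsilon$. The inner exit times are $2-\varepsilon<4-\tfrac32\varepsilon<4-\varepsilon$, so FIFO holds.

Since $e^2\ge3>K$, an inner link costs $\tau^2<5$ in interval 2, and the outer links are unused in that interval. Formula (2) applies with $j=1$, and the coefficient of $u^2$ in $v^2$ is

$$\frac{\varepsilon}{2-\varepsilon/2}\cdot\frac2\varepsilon>1 .$$

Again (9) follows.

## 5. Conclusions and future research

Assumptions (a)–(d) alone do not guarantee a solution of *NCPDUE*. With any one of (e1)–(e4) added, a single application of Brouwer's theorem gives existence, and the same box gives compactness.

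The counterexamples use prescribed time-dependent travel times. The statement of Theorem 2 in (*3*) admits these, but they are not of the volume-based form $g_a(x_a^k)$ used elsewhere in that paper. For the volume-based form, Theorem 1 covers every nondecreasing $g_a$ with $g_a(0)>\Delta$ that meets (a)–(d) and FIFO, while the initialization of Algorithm DL already presupposes $g_a(0)\ge\Delta$. We have not settled the borderline case $g_a(0)=\Delta$, or non-monotone $g_a$, when none of (e2)–(e4) applies.
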